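# Testing equivalence of multinomial distributions: when does the constrained bootstrap keep its level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastian, Dette and Koletzko proposed a constrained bootstrap test for the equivalence of two multinomial distributions in an arbitrary norm. In their pointwise theory, a lack of differentiability only makes the test conservative. We determine when the test keeps its asymptotic level uniformly over the null hypothesis. For a fixed number $k$ of classes, it does so at all thresholds if and only if the norm is differentiable. For the $L^r$-norm and any sequence $k=k_n\ge3$, it does so if and only if either $3/2<r<\infty$, or $1<r\le 3/2$ and $k=o(n^{(r-1)/(2-r)})$. For the $L^1$-norm the size tends to one whenever $k\to\infty$.

## 1 Introduction

Two multinomial distributions with probability vectors $p,q\in\mathbb R^k$ are declared equivalent if a test rejects the null hypothesis in
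$$H_0:\|p-q\|\ge\epsilon\qquad\text{vs.}\qquad H_1:\|p-q\|<\epsilon .\tag{1.1}$$
Most work on this problem and its one-sample version uses smooth distances (Wellek, 2010; Ostrovski, 2017). One reason is that the ordinary bootstrap is inconsistent for non-differentiable functionals (Fang and Santos, 2019). Following Dette et al. (2018), Bastian et al. (2023) resample from the maximum likelihood estimator (MLE) under $H_0$. They show that, for a fixed null pair $(p,q)$ and sufficiently small $\alpha$, the limiting rejection probability is at most $\alpha$, whether or not the norm is differentiable.

The size of a test, however, is the supremum of its rejection probabilities over $H_0$; see Romano (2005) for this distinction in equivalence testing. Inconsistency of the bootstrap does not tell us whether the size is too large. Drton and Williams (2011) proved that bootstrap likelihood ratio tests are liberal when the null hypothesis is a convex cone, but found sizes on both sides of $\alpha$ for other geometries. Loh (1985) and Leeb and Pötscher (2014) showed that estimated critical values typically exceed the level at a least favourable parameter. In (1.1) the null hypothesis is the complement of a convex set, and its local limits need not have a least favourable parameter. To our knowledge, it has not been asked which norms give a test of correct size.

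**Our contribution:** We answer this question for every norm when $k$ is fixed. Differentiability is necessary and sufficient (Theorem 2.1). The necessity proof uses the freedom in the multinomial covariance matrix to reduce an arbitrary singularity to a Gaussian problem in one or two dimensions.

For the $L^r$-norms we also find exactly how fast $k$ may grow (Theorem 3.1). The exponent $3/2$ is known from the bias of plug-in estimators of power sums (Jiao et al., 2017). A bootstrap might be expected to remove this bias, and we show that it can overcorrect as soon as the bias matters. Our concern is calibration; for minimax separation rates see Kania et al. (2025).

## 2 The size of the constrained bootstrap test

Let $X\sim{\rm Multi}(n_1,p)$ and $Y\sim{\rm Multi}(n_2,q)$ be independent, where $n=n_1+n_2\to\infty$ and $n_1/n\to\kappa\in(0,1)$. Fix $\alpha\in(0,1/2)$ and put $u=\Phi^{-1}(1-\alpha)$. Only the restriction of the norm to $V=\{x\in\mathbb R^k:\sum_ix_i=0\}$ matters. We call the norm *differentiable* if this restriction is differentiable on $V\setminus\{0\}$.

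**Algorithm 1** (Bastian et al., 2023, with the exact bootstrap quantile).

1. Compute $\hat p=X/n_1$, $\hat q=Y/n_2$ and $\hat d=\|\hat p-\hat q\|$.
2. If $\hat d\ge\epsilon$, put $(\check p,\check q)=(\hat p,\hat q)$. Otherwise let $(\check p,\check q)$ be any maximizer of the likelihood subject to $\|p-q\|=\epsilon$.
3. Let $\hat d^*$ be the statistic computed from a sample drawn under $(\check p,\check q)$, and let $\hat q^*_\alpha$ be its conditional lower $\alpha$-quantile. Reject $H_0$ if $\hat d<\hat q_\alpha^*$.

This test can reject even when $\hat d\ge\epsilon$. To show that our results do not hinge on this, we also treat the *capped* test, which rejects if $\hat d<\min(\hat q^*_\alpha,\epsilon)$.

Fix any $\eta\in(0,1)$ and let
$$\mathcal P=\Big\{(p,q):\sum_i\min(p_i,q_i)\ge\eta\Big\}.$$
This excludes only nearly disjoint distributions, for which variances can degenerate. We consider thresholds for which $\mathcal P$ meets $H_0$. Let $\alpha_n$ and $\alpha_n^\circ$ be the suprema, over the null pairs in $\mathcal P$, of the rejection probabilities of the original and the capped test. Clearly $\alpha_n^\circ\le\alpha_n$.

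**Theorem 2.1.** *Let $k$ and the norm be fixed.*

*(a) If the norm is differentiable, then $\alpha_n\to\alpha$ and $\alpha_n^\circ\to\alpha$ for every $\epsilon$.*

*(b) If it is not differentiable, there are $\gamma,\epsilon_0>0$ such that $\liminf_n\alpha_n^\circ\ge\alpha+\gamma$ for every $\epsilon<\epsilon_0$.*

*(c) Suppose that some pair with positive entries satisfies $\|p-q\|=\epsilon$ and $\sum_i\min(p_i,q_i)>\eta$, and that the subdifferential of the norm on $V$ at $p-q$ is a non-degenerate segment. Then $\liminf_n\alpha^\circ_n>\alpha$ for this $\epsilon$.*

There is no conflict with the pointwise theory, because the offending pairs depend on $n$. For fixed $n$ the rejection probability is continuous in $(p,q)$, and points of differentiability are dense. These pairs can therefore even be chosen so that the norm is differentiable at $p-q$. The proof gives no useful numerical value of $\gamma$, which may be small when there are few classes.

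**Example 2.2.** Let $k\ge3$. Part (b) covers every polyhedral norm, including the maximum deviation between cumulative probabilities of Frey (2009). For the maximum norm, part (c) applies at $p-q=(\epsilon,-\epsilon,0,\dots,0)^\top$. For the $L^1$-norm it applies when exactly one coordinate of $p-q$ vanishes. So for $r\in\{1,\infty\}$ the level is exceeded at every threshold below the largest possible distance $2^{1/r}(1-\eta)$.

## 3 A growing number of classes

**Theorem 3.1.** *Consider the $L^r$-norm with $1\le r\le\infty$, a threshold $0<\epsilon<2^{1/r}(1-\eta)$ and any sequence $k=k_n\ge3$.*

*(a) We have $\limsup_n\alpha_n\le\alpha$ if and only if*
$$3/2<r<\infty,\qquad\text{or}\qquad 1<r\le3/2\ \text{ and }\ k=o\big(n^{(r-1)/(2-r)}\big).\tag{3.1}$$
*The same holds for $\alpha_n^\circ$. Under (3.1) both sizes converge to $\alpha$.*

*(b) If $1\le r<3/2$ and $k/n^{(r-1)/(2-r)}\to\infty$, then $\alpha_n\to1$.*

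*(c) If $r=1$ and $k\to\infty$, however slowly, then $\liminf_n\alpha_n^\circ\ge1/2$.*

Thus the Euclidean norm allows arbitrarily many classes, while the $L^{4/3}$-norm allows exactly $k=o(\sqrt n)$.

Step 2 of Algorithm 1 already contains a remedy. With ${\rm KL}$ denoting the Kullback–Leibler divergence, the likelihood ratio statistic is
$$\Lambda=2n_1{\rm KL}(\hat p,\check p)+2n_2{\rm KL}(\hat q,\check q).$$

**Proposition 3.2.** *(a) For any sequence $k_n$ and any norms with $\max_{i,j}\|e_i-e_j\|\le2$, the test that rejects if $\Lambda>u^2$ has size at most $\alpha+o(1)$ on $\mathcal P$.*

*(b) In the setting of Theorem 2.1(a), or under (3.1), this test agrees with both bootstrap tests with probability tending to one, uniformly on $\mathcal P$.*

Part (a) is an instance of the intersection-union principle (Berger, 1982; Berger and Hsu, 1996). Part (b) shows that, in the cases where the bootstrap is valid, omitting the resampling costs no power to first order.

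## 4 Appendix: Proofs

### 4.1 The positive results

The pair $(p,q)$ may depend on $n$. Write $\theta=p-q$ and $d=\|\theta\|$, and define $\hat\theta,\check\theta,\check d$ accordingly, so that $\check d=\max(\hat d,\epsilon)$. By concavity of the log-likelihood, $(\check p,\check q)$ is an MLE over all of $H_0$. The constants $c,C>0$ do not depend on $n$ or on $(p,q)$.

After rescaling we may assume $\|e_i-e_j\|\le2$. Then $\|x\|\le\|x\|_1$ on $V$, and the norm has a subgradient $s(x)\in[-1,1]^k$ at every $x\in V$. With $s=s(\theta)$ put
$$\sigma^2=\tfrac n{n_1}{\rm Var}_p(s)+\tfrac n{n_2}{\rm Var}_q(s),\qquad N_n=\frac{\sqrt n\,s^\top(\hat\theta-\theta)}\sigma,\qquad M_n=\frac{\sqrt n\,(\epsilon-s^\top\hat\theta)_+}\sigma .$$
Let $b=b(p,q)=\sqrt n(\mathbb E\hat d-d)\ge0$ and $\check b=b(\check p,\check q)$.

We use the Efron–Stein inequality ${\rm Var}\,F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$, where $F^{(j)}$ is obtained by redrawing the $j$th of the $n$ independent observations (Steele, 1986). It gives ${\rm Var}\,\hat d\le C/n$ for every pair. By Chebyshev's inequality,
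$$\hat q^*_\alpha\ge\check d+(\check b-C)/\sqrt n.\tag{4.1}$$
The bound $x\log(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$ and the Cauchy–Schwarz inequality give
$$\Lambda\ge n_1\sum_i\frac{(\check p_i-\hat p_i)^2}{\max(\check p_i,\hat p_i)}+n_2\sum_i\frac{(\check q_i-\hat q_i)^2}{\max(\check q_i,\hat q_i)}\ge cn\big(\|\check p-\hat p\|_1+\|\check q-\hat q\|_1\big)^2.\tag{4.2}$$

**Lemma 4.1.** *Let $(p,q)\in\mathcal P$ and $d\ge\epsilon-O(n^{-1/2})$. Then $\eta d^2/2\le\sigma^2\le C$, $N_n\xrightarrow{d}N(0,1)$ and $\Lambda\le M_n^2+o_{\mathbb P}(1)$. In particular,*
$$\|\check p-\hat p\|_1+\|\check q-\hat q\|_1=O_{\mathbb P}(n^{-1/2}).\tag{4.3}$$

*Proof.* Since $s^\top p-s^\top q=d$,
$$\sigma^2\ge\sum_i\min(p_i,q_i)\big[(s_i-s^\top p)^2+(s_i-s^\top q)^2\big]\ge\eta d^2/2 .$$
As $s$ is bounded, Lindeberg's theorem applies to $N_n$, and the empirical version $\hat\sigma^2$ of $\sigma^2$ (with the same $s$) is consistent. Put $t=(\epsilon-s^\top\hat\theta)_+/\hat\sigma^2=O_{\mathbb P}(n^{-1/2})$ and
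$$p_i'=\hat p_i\big(1+t\tfrac n{n_1}(s_i-s^\top\hat p)\big),\qquad q_i'=\hat q_i\big(1-t\tfrac n{n_2}(s_i-s^\top\hat q)\big).$$
With probability tending to one these are probability vectors, and $\|p'-q'\|\ge s^\top(p'-q')\ge\epsilon$. Expanding their log-likelihood gives $\Lambda\le nt^2\hat\sigma^2+O_{\mathbb P}(nt^3)=M_n^2+o_{\mathbb P}(1)$. Now (4.3) follows from (4.2). ∎

Under $H_0$ we have $M_n\le(-N_n)_+$, with equality if $d=\epsilon$. This proves Proposition 3.2(a).

**Lemma 4.2.** *Suppose in addition that the norm is a fixed differentiable norm, or the $L^r$-norm with $1<r<\infty$ and arbitrary $k_n$. Then*
$$\sqrt n(\hat d-d)=\sigma N_n+b+o_{\mathbb P}(1),\qquad\sqrt n(\hat q^*_\alpha-\check d)=\check b-u\sigma+o_{\mathbb P}(1).\tag{4.4}$$

*Proof.* Let $w(t)$ be the supremum of $\|s(x)-s(y)\|_\infty$ over $\|x\|\ge\epsilon/2$ and $\|x-y\|\le t$. Then $w\le2$, and $w(t)\to0$ as $t\to0$. For a fixed differentiable norm this follows from continuity of the gradient on the unit sphere. For $L^r$ it holds uniformly in $k$, because $s_i(x)={\rm sgn}(x_i)(|x_i|/\|x\|_r)^{r-1}$.

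Next, $\mathbb E\|\hat\theta-\theta\|\to0$ uniformly over all pairs. This is clear for fixed $k$. For $1<r\le2$, Jensen's and Hölder's inequalities give $\mathbb E|\hat p_i-p_i|^r\le\min\{(p_i/n_1)^{r/2},2p_in_1^{1-r}\}$, so that
$$\mathbb E\|\hat\theta-\theta\|_r^r\le C\min\{k^{1-r/2}n^{-r/2},\,n^{1-r}\}.\tag{4.5}$$
For $r>2$ use $\|\cdot\|_r\le\|\cdot\|_2$.

Let $d\ge\epsilon/2$. Redrawing one observation changes $R=\hat d-s^\top\hat\theta$ by at most $Cn^{-1}w(\|\hat\theta-\theta\|+C/n)$. Hence $n\,{\rm Var}\,R\to0$, and since $\sqrt n\,\mathbb ER=b$, the first expansion follows.

This argument applies to every sequence of pairs with $d\ge\epsilon/2$ and $\sigma$ bounded away from zero. Uniformly over such pairs, the $\alpha$-quantile of $\sqrt n(\hat d-d)$ is therefore $b-u\sigma+o(1)$. By (4.3), $\|\check\theta-\theta\|\to0$ and hence $\|s(\check\theta)-s\|_\infty\to0$ in probability. Using (4.3) again, $\sigma(\check p,\check q)=\hat\sigma+o_{\mathbb P}(1)=\sigma+o_{\mathbb P}(1)$. This gives the second expansion. ∎

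*Proof of Theorem 2.1(a) and of sufficiency in Theorem 3.1(a).* We claim that $b\to0$ uniformly over all pairs with $d\ge\epsilon/2$. For fixed $k$ this follows from $0\le R\le w(\|\hat\theta-\theta\|)\|\hat\theta-\theta\|_1$. For $1\le r\le2$ we have
$$0\le|a+x|^r-|a|^r-r\,{\rm sgn}(a)|a|^{r-1}x\le2|x|^r.\tag{4.6}$$
By concavity of $t^{1/r}$ this gives $R\le C\|\hat\theta-\theta\|_r^r$, and the claim follows from (4.5) and (3.1). For $r>2$ the middle term of (4.6) is at most $Cx^2$ on the relevant range, so $b=O(n^{-1/2})$.

Since $\hat d-\check d=-(\epsilon-\hat d)_+$, (4.4) shows that both tests agree with the rule $M_n>u$ with probability tending to one. Under $H_0$ this rule rejects with probability at most $\alpha+o(1)$, with equality if $d=\epsilon$. ∎

*Proof of Proposition 3.2(b).* Passing to subsequences, there are two cases.

Suppose that $\sqrt n(\epsilon-d)$ is bounded above. By (4.3), (4.4) and $w(0+)=0$,
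$$\sqrt n\,s^\top(\check\theta-\hat\theta)=\sqrt n(\check d-\hat d)+o_{\mathbb P}(1)=\sigma M_n+o_{\mathbb P}(1).$$
By (4.2), (4.3) and Cauchy–Schwarz, the square of the left side is at most $\Lambda(\sigma^2+o_{\mathbb P}(1))$. With Lemma 4.1 we get $\Lambda=M_n^2+o_{\mathbb P}(1)$, so the tests agree.

Suppose that $\sqrt n(\epsilon-d)\to\infty$. We have $\hat d=d+O_{\mathbb P}(n^{-1/2})$ when $d\ge\epsilon/2$, and $\hat d=d+o_{\mathbb P}(1)$ always. Thus $\sqrt n(\epsilon-\hat d)\to\infty$ in probability, and all three tests reject by (4.1) and (4.2). ∎

### 4.2 The Gaussian limit problem

Let $Z$ be standard normal on a Euclidean space $W$ with norm $|\cdot|$. Let $f$ be a convex Lipschitz function on $W$ that takes both signs. The lower $\alpha$-quantile $c_f(x)$ of $f(x+Z)$ is continuous in $x$, and
$$c_f(x)\ge f(x)-u|s|\qquad\text{for every }s\in\partial f(x).\tag{4.7}$$
The limit of the capped rejection region is the open set
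$$A_f=\{z: f(z)<0,\ f(z)<c_f(x)\text{ for every point }x\text{ of }\{f\ge0\}\text{ nearest to }z\}.$$
We call $f$ *liberal* if $\mathbb P(x+Z\in A_f)>\alpha$ for some zero $x$ of $f$.

The following reduction is in the spirit of Drton and Williams (2011). Here it is essential that the covariance may degenerate. Let $V_I$ be the space of vectors in $V$ supported on $I\subset\{1,\dots,k\}$.

**Lemma 4.3.** *Let $k$ be fixed, let $\vartheta\in V$ have norm one, and let $\phi$ be the directional derivative of the norm at $\vartheta$. Consider thresholds $\epsilon_n$ with $\sqrt n\epsilon_n\to\infty$, and pairs $(p_n,q_n)\to(p,q)$ such that*
$$\sqrt n(p_n-q_n-\epsilon_n\vartheta)\to h,$$
*where $p$ and $q$ have the same support $I$. Equip $V_I$ with the inner product in which the limit law of $z_n=\sqrt n(\hat\theta-p_n+q_n)$ is standard normal. If $f=\phi(h+\cdot)$ takes both signs on $V_I$, then*
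$$\liminf_n\mathbb P\big(\hat d<\min(\hat q_\alpha^*,\epsilon_n)\big)\ge\mathbb P(Z\in A_f).$$

*Proof.* By Skorokhod's representation and Fatou's lemma, it suffices to prove eventual rejection along deterministic data with $(\hat p,\hat q)\to(p,q)$ and $z_n\to z\in A_f$. The functions $\|\sqrt n\epsilon_n\vartheta+\cdot\|-\sqrt n\epsilon_n$ converge to $\phi$ locally uniformly. Hence $\sqrt n(\hat d-\epsilon_n)\to f(z)<0$.

For $\xi,\xi'\in V_I$, twice the log-likelihood ratio of $(\hat p,\hat q)$ to $(\hat p+\xi/\sqrt n,\hat q+\xi'/\sqrt n)$ tends to
$$J(\xi,\xi')=\sum_{i\in I}\big(\kappa\,\xi_i^2/p_i+(1-\kappa)\,\xi_i'^2/q_i\big),\qquad\text{and}\qquad\min_{\xi-\xi'=x}J(\xi,\xi')=|x|^2.$$
Let $\rho$ be the distance from $z$ to $\{f\ge0\}$. Since $\{f>0\}$ is dense in this set, $\limsup\Lambda\le\rho^2$. By (4.2), the sequence $\sqrt n(\check p-\hat p,\check q-\hat q)$ is bounded, and each limit point $(\xi,\xi')$ lies in $V_I^2$ and satisfies $J\le\rho^2$. The point $x=z+\xi-\xi'$ has $f(x)=0$, so it is a nearest point to $z$.

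Along the corresponding subsequence, the central limit theorem gives $\sqrt n(\hat d^*-\epsilon_n)\xrightarrow{d}f(x+Z)$. Therefore
$$\limsup\mathbb P^*(\hat d^*\le\hat d)\le\mathbb P(f(x+Z)\le f(z))<\alpha,$$
and the test eventually rejects. ∎

We need two criteria for $f$ to be liberal. The first rests on the least favourable parameter argument of Loh (1985).

**Lemma 4.4.** *Suppose that $f$ is differentiable at two zeros $x_0,x_1$ with $|\nabla f(x_1)|<|\nabla f(x_0)|$. Suppose also that, for some $m<|\nabla f(x_0)|$, all subgradients at zeros outside a compact set have length at most $m$. Then $f_\tau=\tau f(\cdot/\tau)$ is liberal for large $\tau$.*

*Proof.* As $\tau\to\infty$ we have $c_{f_\tau}(\tau x_0)\to-u|\nabla f(x_0)|$. By (4.7), for large $\tau$ the function $c_{f_\tau}$ therefore attains its minimum $c_*$ over the zeros of $f_\tau$ at some $x_*$. Moreover $c_*<-u'|\nabla f(x_1)|$ for a fixed $u'>u$.

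The region $A_{f_\tau}$ contains $\{f_\tau<c_*\}$. Since $c_*$ stays bounded while $\inf f_\tau\to-\infty$, the level set $\{f_\tau=c_*\}$ is Lebesgue null. So $\{f_\tau<c_*\}$ has probability $\alpha$ under $x_*+Z$. It remains to show that the open set $A_{f_\tau}\cap\{f_\tau>c_*\}$ is not empty.

Take $u<u''<u'$ and $z=\tau x_1-u''\nabla f(x_1)/|\nabla f(x_1)|$. Then $f_\tau(z)\to-u''|\nabla f(x_1)|$. The zeros nearest to $z$ lie within $2u''$ of $\tau x_1$, where all subgradients tend to $\nabla f(x_1)$. By (4.7), their quantiles are at least $-u|\nabla f(x_1)|-o(1)$. Hence $z$ belongs to the required set for large $\tau$. ∎

The second criterion treats the situation where the least favourable point escapes to infinity.

**Lemma 4.5.** *Let $\phi$ be sublinear and $1$-Lipschitz on $\mathbb R^2$, with $\phi(t,y)\ge y$ and $\phi(1,0)=0<\phi(-1,0)$. Assume that*

*(i) $K=\{\phi\le0\}$ has interior points, or*

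*(ii) $\phi(t,y)\ge|y|$ for all $(t,y)$.*

*Then $\phi-\tau$ is liberal for large $\tau$.*

*Proof.* Put $\psi(y)=y$ in case (i) and $\psi(y)=|y|$ in case (ii). For $t\ge0$ we have $\psi(y)\le\phi(t,y)\le\phi(0,y)\le|y|$. So $\phi=\psi$ on the quadrant $t,y\ge0$, and in case (ii) on the half-plane $t\ge0$.

Let $Q(x)$ and $Q_\infty$ be the $\alpha$-quantiles of $\phi(x+Z)$ and $\psi(\tau+Z_2)$. Fix $\tau$ so large that $\max(1,\tau/2)<Q_\infty<\tau$. Then $A_{\phi-\tau}$ contains the disjoint sets
$$A_0=\{t\ge\tau,\ \phi(t,y)<Q_\infty\},\qquad A_1=\{t\ge\tau,\ Q_\infty\le y<\min(Q(t,\tau),\tau)\}.$$
For $A_0$ in case (i), this holds because $Q\ge\tau-u=Q_\infty$ on $\{\phi=\tau\}$ by (4.7). In case (ii) the nearest points are among $(t,\pm\tau)$, where $Q\ge Q_\infty$. For a point of $A_1$ the only nearest point is $(t,\tau)$.

Write $\mathbb P_T$ for the law of $(T,\tau)+Z$. We show that $\mathbb P_T(A_0)+\mathbb P_T(A_1)>\alpha$ for large $T$.

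*The set $A_0$.* In case (i), $K$ is the sector between $(1,0)$ and $(\cos\omega,-\sin\omega)$ for some $\omega\in(0,\pi)$. Put $a=\sin\omega$ if $\omega<\pi/2$, and $a=1$ in all other cases. The set $\{t\ge\tau,\ \psi<Q_\infty\le\phi\}$ is empty if $a=1$. Otherwise it lies in $\{t\sin\omega+y\cos\omega<0\}$. Since $\mathbb P_T(\psi<Q_\infty)=\alpha$,
$$\mathbb P_T(A_0)\ge\alpha-\Phi(\tau-T)-\Phi(-aT)\ge\alpha-e^{-a^2T^2/2+O(T)}.\tag{4.8}$$

*The set $A_1$.* Let $D=\{\psi<Q_\infty,\ \phi>\tau\}$ and $t\ge\tau$. If $Q(t,\tau)<\tau$, then
$$\alpha\le\mathbb P_t\big(\phi\le Q(t,\tau)\big)\le\alpha+\mathbb P_t\big(Q_\infty\le\psi\le Q(t,\tau)\big)-\mathbb P_t(D).$$
At least half of $\mathbb P_t(Q_\infty\le\psi\le Q(t,\tau))$ comes from $y>0$. Thus $\tau+Z_2$ falls in the section of $A_1$ at $t$ with probability at least $c\,\mathbb P_t(D)$. This is also true if $Q(t,\tau)\ge\tau$, since the section is then $[Q_\infty,\tau)$. With an independent copy $Z'$ of $Z$ we obtain
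$$\mathbb P_T(A_1)\ge c\,\mathbb P\big(T+Z_1\ge\tau,\ (T+Z_1+Z_1',\ \tau+Z_2')\in D\big).$$

There are points $(t',y')$ with $\phi(t',y')>0$ and $\psi(y')\le0$ arbitrarily close to $(1-a^2,-a\sqrt{1-a^2})$. If $a<1$, take them just outside $K$. If $a=1$, take them on the negative $t$-axis. For large $T$, the unit disc around $T(t',y')$ lies in $D$. Restrict each of $Z_1,Z_1'$ to a short interval around $-T(1-t')/2$, and $Z_2'$ to one around $Ty'-\tau$. This yields
$$\mathbb P_T(A_1)\ge\exp\Big(-T^2\big[(1-t')^2/4+y'^2/2\big]-O(T)\Big).$$
The bracket can be made arbitrarily close to $a^2/2-a^4/4<a^2/2$. For large $T$ this gain exceeds the loss in (4.8). ∎

### 4.3 Proof of Theorem 2.1(b) and (c)

Let $\vartheta$ be a point of norm one at which the norm is not differentiable. The directional derivative $\phi$ is the support function of the subdifferential at $\vartheta$, and $\phi(x+t\vartheta)=\phi(x)+t$. We first prove the following.

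*Claim. There are a probability vector $\pi$ with support $I$ and $h\in V$ such that $\phi(h+\cdot)$ is liberal on $V_I$, for the inner product that Lemma 4.3 associates with $(\pi,\pi)$.*

Take distinct subgradients $s,s'$ at $\vartheta$. Both equal one at $\vartheta$, so they are linearly independent on $V$. The points $(s_i,s_i')\in\mathbb R^2$ are therefore not collinear. Let $I$ index three non-collinear ones. Restrict $\phi$ to the plane $V_I$, where it is the support function of a compact convex set $S$. The cone $K=\{\phi\le0\}\subset V_I$ contains no line.

The gradients of $\phi$ on $\{\phi>0\}$ are not all parallel, since otherwise $\max(\phi,0)$ would be constant along some direction and $K$ would contain a line. Choose two linearly independent gradients $g,g'$. The squared length of $g$ is a fixed multiple of
$$\sum_{i<j}\pi_i\pi_j(g_i-g_j)^2 .$$
If $g$ and $g'$ had equal lengths for every $\pi$ with support $I$, then $|g_i-g_j|=|g_i'-g_j'|$ for all $i,j\in I$, and so $g'=\pm g$ on $V_I$. We can thus fix $\pi$ for which the lengths differ.

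Multiplying $\phi$ by a positive constant does not affect the claim, so assume $\max_{s\in S}|s|=1$. At each $s_0\in S$ of length one, $\phi$ is positive and differentiable with gradient $s_0$. There are three cases.

*Case 1: there are no unit vectors $x\in V_I$ and $s_0\in S$ with $\phi(x)=\langle s_0,x\rangle=0$.* Let $\phi(x_j)=1$, $|x_j|\to\infty$ and $s_j\in\partial\phi(x_j)$. Every limit point $(x,s)$ of $(x_j/|x_j|,s_j)$ satisfies $\phi(x)=\langle s,x\rangle=0$, so $|s|<1$. By compactness, Lemma 4.4 applies to $\phi-1$. Hence $\phi-\tau$ is liberal for large $\tau$.

In the remaining cases choose orthonormal coordinates with $x=(1,0)$ and $s_0=(0,1)$. Then $\phi(t,y)\ge y$, and $\phi(-1,0)>0$ because $K$ contains no line.

*Case 2: $K$ has interior points, or $-s_0\in S$.* Then $\phi-\tau$ is liberal by Lemma 4.5.

*Case 3: $K$ is the ray through $x$, and $-s_0\notin S$.* Now $\phi>0$ off this ray, and $\partial\phi(x)=\{0\}\times[\beta,1]$ with $-1<\beta\le0$. Choose $i,j\in I$ such that $v=e_i-e_j$ has second coordinate $v_y>0$. The convex function $\lambda\mapsto\phi(x+\lambda v)$ is coercive and vanishes only at $0$. Its one-sided derivatives there are $\beta v_y$ and $v_y$.

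For all but countably many small $\ell>0$, the function $\phi(x+\lambda v)-\ell$ is therefore differentiable at its two zeros, with slopes of different absolute values. Replace $\pi$ by the uniform distribution on $\{i,j\}$. By Lemma 4.4, $\phi(\tau x+\cdot)-\tau\ell$ is liberal on $V_{\{i,j\}}$ for large $\tau$.

In each case the subtracted constant can be absorbed into $h$ as a multiple of $\vartheta$. This proves the claim.

After shifting $h$ by an element of $V_I$, we have $\phi(h)=0$ and $\mathbb P(Z\in A_{\phi(h+\cdot)})=\alpha+2\gamma$ with $\gamma>0$. Define
$$\theta_n=\epsilon\,\frac{\epsilon\vartheta+h/\sqrt n}{\|\epsilon\vartheta+h/\sqrt n\|},\qquad p_n=\big(1-\tfrac12\|\theta_n\|_1\big)\pi+\theta_n^+,\qquad q_n=p_n-\theta_n ,$$
where $\theta_n^+$ is the coordinatewise positive part. For small $\epsilon$ this is a pair in $\mathcal P$ at distance exactly $\epsilon$. Since $\phi(h)=0$, we have $\sqrt n(\theta_n-\epsilon\vartheta)\to h$ as $\sqrt n\epsilon\to\infty$.

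If (b) were false, there would be $\epsilon_j\to0$ and $n_j\ge\epsilon_j^{-3}$ with $\alpha^\circ_{n_j}<\alpha+\gamma$. Along this sequence the pairs converge to $(\pi,\pi)$, which contradicts Lemma 4.3.

For (c), take $\vartheta=(p-q)/\epsilon$ and the inner product associated with $(p,q)$. Then $\phi$ is the maximum of two linearly independent functionals $s,s'$, and only the plane that they span is relevant. Scale so that $1=|s|\ge|s'|$. Choose coordinates in which $s=(0,1)$ and $s'$ has negative first coordinate. Lemma 4.5(i) shows that $\phi-\tau$ is liberal. Choose $h$ and $\theta_n$ as above and apply Lemma 4.3 to $(p,p-\theta_n)$. ∎

### 4.4 Proof of the negative results in Theorem 3.1

For necessity when $r\in\{1,\infty\}$, use the pairs of Example 2.2 on three classes and give the other classes probability zero. By (4.2), the fit puts total mass at most $C\Lambda/n$ on these other classes. They contribute $O_{\mathbb P}(1/n)$ to all distances, so the proof of Lemma 4.3 is unchanged and $\liminf\alpha_n^\circ>\alpha$.

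From now on let $1\le r\le3/2$, and let $Z$ be a real standard normal variable. The function
$$g(x)=\mathbb E|x+Z|^r-|x|^r$$
is even and bounded by (4.6). It is Lipschitz because ${\rm sgn}(x)|x|^{r-1}$ changes by at most $2|z|^{r-1}$ under a shift by $z$. Put $\bar g(x)=\mathbb Eg(x+Z)$.

Let $m\to\infty$ with $2m+2\le k$, and let $h\ge1$ be a number with $h\sqrt{m/n}$ sufficiently small. Set
$$\bar p=\frac{\eta}{2m},\qquad v^2=\bar p(1-\bar p)\Big(\frac1{n_1}+\frac1{n_2}\Big),\qquad p_i=\bar p+(-1)^i\frac{hv}2,\qquad q_i=\bar p-(-1)^i\frac{hv}2$$
for $i\le2m$. On two further classes let $p$ have the entries $(1-\eta\pm a)/2$, and let $q$ have the same entries in reverse order. All other entries are zero. Choose $a>0$ so that $d=\epsilon$. The first $2m$ classes contribute $O(h\sqrt{m/n})$ to $\|\theta\|_1$. Hence $c\le a\le2^{-1/r}\epsilon<1-\eta$ and $(p,q)\in\mathcal P$.

**Lemma 4.6.** *Put $\beta_n=2m\sqrt n\,v^r/(r\epsilon^{r-1})\asymp m^{1-r/2}n^{(1-r)/2}$ and $\zeta=C(h\sqrt{m/n})^{1-r/2}$. For the above pairs,*
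$$b\le(1+o(1))\,\beta_n\big(g(h)+\zeta\big)+o(1),$$
$$\check b\ge(1+o_{\mathbb P}(1))\,\beta_n\big(\bar g(h)-\zeta-O_{\mathbb P}(m^{-1/2})\big)-o_{\mathbb P}(1).$$

*Proof.* For any pair let $B_i=\mathbb E|\hat\theta_i|^r-|\theta_i|^r\ge0$. Along any sequence of pairs with $d\to\epsilon$,
$$b=(1+o(1))\frac{\sqrt n}{r\epsilon^{r-1}}\sum_iB_i+o(1).\tag{4.9}$$
For $r=1$ this holds exactly, whatever $d$ is. For $r>1$ it follows from $\mathbb E\hat d-d\to0$ and $0\le\mathbb E\hat d^{\,r}-(\mathbb E\hat d)^r\le2({\rm Var}\,\hat d)^{r/2}$, which are consequences of (4.5) and (4.6). Since $\check d\to\epsilon$ in probability when $r>1$, (4.9) also applies to the fitted pair.

Consider a class with probabilities $p_i',q_i'$, and put $\theta_i'=p_i'-q_i'$ and $\rho_i=(|p_i'-\bar p|+|q_i'-\bar p|)/\bar p$. Suppose that $\rho_i\le1/2$. By the Berry–Esseen theorem, $U=(\hat\theta_i-\theta_i')/v$ has Kolmogorov distance $\Delta\le C(\sqrt{m/n}+\rho_i)$ from $Z$. Its variance is at most $2$. If $|\Psi'(x)|\le C(1+|x|)^{r-1}$, integration by parts and Chebyshev's inequality give
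$$|\mathbb E\Psi(U)-\mathbb E\Psi(Z)|\le C\int(1+|x|)^{r-1}\min(\Delta,2x^{-2})\,dx\le C\Delta^{1-r/2}.\tag{4.10}$$
Taking for $\Psi$ the middle term of (4.6), expanded at $\theta_i'/v$, we obtain
$$\big|B_i/v^r-g(\theta_i'/v)\big|\le C\big(\sqrt{m/n}+\rho_i\big)^{1-r/2}.\tag{4.11}$$
The resulting lower bound on $B_i$ also holds for $\rho_i>1/2$, since $B_i\ge0$ and $g$ is bounded.

For the true pair, $\rho_i\le Ch\sqrt{m/n}$ for $i\le 2m$, and the two large classes have $B_i=O(1/n)$. This proves the bound on $b$.

Now consider the fitted pair. The variables $\|\hat p-p\|_1$ and $\|\hat q-q\|_1$ have mean $O(\sqrt{m/n})$ and variance $O(1/n)$. Together with (4.3), this shows that the average of $\rho_1,\dots,\rho_{2m}$ is at most $Ch\sqrt{m/n}$ with probability tending to one. By Jensen's inequality, the average error in (4.11) is then at most $\zeta/2$. By (4.3) and the Lipschitz property of $g$,
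$$\frac1{2m}\sum_{i\le2m}g(\check\theta_i/v)=\frac1{2m}\sum_{i\le2m}g(\hat\theta_i/v)+O_{\mathbb P}(m^{-1/2}).$$
By (4.10), the average on the right has mean at least $\bar g(h)-\zeta/2$. Redrawing one observation changes it by $O((nm)^{-1/2})$, so its variance is $O(1/m)$. Dropping the non-negative terms $B_i$ with $i>2m$ from (4.9) completes the proof. ∎

Write $\nu=(r-1)/(2-r)$, so that $\beta_n\asymp(m/n^\nu)^{1-r/2}$.

*Necessity in (a) for $1<r\le3/2$.* As $h\to\infty$, a Taylor expansion gives
$$\bar g(h)-g(h)=\mathbb E|h+\sqrt2Z|^r-2\mathbb E|h+Z|^r+h^r\sim\tfrac14r(r-1)(r-2)(r-3)h^{r-4}>0.$$
Fix $h$ with $\bar g(h)>g(h)$. If $k\ne o(n^\nu)$, then along a subsequence we may take $m=\lfloor\delta n^\nu\rfloor$ for any small $\delta>0$. Choose $\delta$ so small that eventually $\zeta\le(\bar g(h)-g(h))/3$ and $b\le u\sigma/2$. Since $\beta_n$ is bounded away from zero and infinity, Lemma 4.6 gives $\check b-b\ge c\sigma$ with probability tending to one. By (4.4), the capped test rejects when
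$$\sigma N_n+b<\min(0,\check b-u\sigma)+o_{\mathbb P}(1).$$
Hence $\limsup\alpha_n^\circ\ge\Phi\big(-u+\min(u/2,c)\big)>\alpha$.

*Part (b).* Take $h=1$ and $m=o(n)$ with $m/n^\nu\to\infty$. Then $\zeta\to0$ and $\beta_n\to\infty$, so $\check b\to\infty$ in probability. By (4.1), $\hat q^*_\alpha>\check d\ge\hat d$ with probability tending to one.

*Part (c).* Take $m\to\infty$ with $m\le\log n$, and $h^2=\frac32\log m$. For $r=1$,
$$g(h)=2\mathbb E(Z-h)_+=m^{-3/4+o(1)},\qquad\bar g(h)=2\mathbb E(\sqrt2Z-h)_+-g(h)=m^{-3/8+o(1)}.$$
Here $\beta_n\asymp\sqrt m$ and $\beta_n\zeta\to0$. Lemma 4.6 gives $b\to0$, while $\check b\to\infty$ in probability. By (4.1), $\hat q^*_\alpha>\epsilon$ with probability tending to one. The variable $\sqrt n(\hat d-s^\top\hat\theta)$ is non-negative with mean $b$, so $\sqrt n(\hat d-\epsilon)=\sigma N_n+o_{\mathbb P}(1)$. The capped test therefore rejects with probability tending to $1/2$. ∎
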